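\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hF}{\widehat F}
\newcommand{\mle}{\widehat\theta}
\newcommand{\vs}{\,\|\,}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\elbo}{ELBO}
\DeclareMathOperator{\bic}{BIC}

\title{A Short Proof of the Bernstein--von Mises Theorem\\ for Mean-Field Variational Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
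This article gives a short, self-contained proof of the Bernstein--von Mises theorem of Zhang and Yang for mean-field (MF) variational inference in possibly mis-specified latent variable models. The same argument yields their expansion of the evidence lower bound (ELBO). The starting point is that each factor of the MF solution is at most $e^{\widehat F}$ times the corresponding posterior marginal, where $\widehat F$ is the gap between the log evidence and the ELBO. This elementary inequality replaces the concentration theory of the earlier proof, and the error improves from $(\log n)^3/\sqrt n$ to $1/\sqrt n$. We also show that the Kullback--Leibler bound, as originally stated, is false without a condition on the posterior tail. One polynomial moment suffices, where the earlier proof used a sub-Gaussian tail. The ELBO expansion needs no such condition.
\end{abstract}

\section{Introduction}

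Variational inference \citep{jordan,blei} replaces a posterior distribution by its closest member, in Kullback--Leibler (KL) divergence, within a tractable family. In the mean-field (MF) approximation this family consists of all product measures. The optimization also returns the evidence lower bound (ELBO), which is often used in place of the log evidence to compare models.

One line of theory establishes consistency and contraction rates for variational posteriors \citep{alquier,ypb,zg,nguyen}. A second line studies their limiting shape. \citet{wb1,wb2} obtain Bernstein--von Mises (BvM) theorems from a local asymptotic normality assumption. \citet{hy} prove a finite-sample KL bound for well-specified latent variable models. \citet[Theorems~1 and~2]{zy} extend it to mis-specified models, and deduce that the ELBO, the log evidence and $-\bic/2$ differ asymptotically by explicit constants, where BIC is the Bayesian information criterion. Later results concern other settings: strongly log-concave targets \citep{sheng}, Gaussian MF families in growing dimension \citep{yan}, and overfitted mixtures \citep{pham}. For the general theorem, the proof of Zhang and Yang is the only one we know.

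That proof starts from a sub-Gaussian contraction bound for the posterior, taken over from \citet{ggv} and \citet{kv}. It transfers this bound to the MF solution by reweighting tail events, which requires a preliminary estimate of the variational objective. It then expands the objective over measures with sub-Gaussian tails, controls the variational mean, and finally controls the divergence. Several steps are imported from \citet[Lemmas~4, 5, 10 and Appendix~B.11]{hy}.

The goal of this paper is to reach the same conclusions directly. We make three changes.
\begin{enumerate}
\item The MF factors are dominated pointwise by the posterior marginals (Lemma~\ref{lem:dom}). Laplace's method for the posterior therefore controls the moments of the MF solution, and no contraction theorem is needed.
\item The contribution of the latent variables is bounded from both sides by a single scalar inequality for the exponential function (Lemma~\ref{lem:latent}). This step uses moments only.
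\item The objective, minus a constant, is comparable to the divergence from the normal limit (Lemma~\ref{lem:sandwich}). The BvM theorem and the ELBO expansion follow together, with no separate analysis of the mean.
\end{enumerate}
The proof uses only Taylor's formula, textbook inequalities and the chain rule for the KL divergence. It also removes all logarithmic factors.

The statement needs one correction. Under the assumptions printed in \citet{zy}, the divergence in their Theorem~1 can be infinite, and the sub-Gaussian tail asserted in their Lemma~1 can fail (Remark~\ref{rem:counter}). We prove the bound under a moment condition that is weaker than that tail property, and we verify the condition from hypotheses on the prior or on the tests. Without it, the bound holds after discarding a set of exponentially small mass.

Section~\ref{sec:setup} describes the framework, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:main} and~\ref{app:tech} contain the entire proof of the two theorems. Appendix~\ref{app:cond} checks the side conditions.

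\medskip
\noindent{\bf Notation.} We write $D(P\vs Q)$ for the KL divergence, and $\mu_Q$ and $\Sigma_Q$ for the mean and covariance of $Q$. The norm $\|\cdot\|$ of a vector or matrix is its largest absolute entry, so balls are cubes. Positive constants $c,C$ may change from line to line. They depend on the model, the prior and the true distribution, but not on the sample, its size $n$, or the deviation parameter $K$.

\section{Mean-Field Approximation in Latent Variable Models}\label{sec:setup}

\subsection{Variational Inference and the Profile Divergence}

Let $X^n=(X_1,\dots,X_n)$ be i.i.d.\ from $\PP_0$. The model, which need not contain $\PP_0$, attaches to each $X_i$ a latent variable $S_i$ in a standard Borel space. It treats the pairs $(X_i,S_i)$ as i.i.d.\ with density $p(x,s\mid\theta)$. The parameter has prior density $\pi$ on a convex set $\Theta\subseteq\R^d$, and $\theta^*=\arg\min_\theta D(\PP_0\vs\PP_\theta)$ is an interior point. Models without latent variables correspond to a one-point latent space.

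Let $P_n$ be the joint posterior of $(\theta,S^n)$, and let $\Pi_n$, with density $\pi_n$, be the posterior of $\theta$. The MF approximation $\hQ\otimes\widehat R$ is any minimizer of $D(Q\otimes R\vs P_n)$ over product laws $Q=\bigotimes_{j=1}^d Q_j$ of $\theta$ and $R=\bigotimes_{i=1}^n R_i$ of $S^n$. By the chain rule, $\hQ$ minimizes the profile divergence
\begin{equation}\label{eq:F}
F(Q)=D(Q\vs\Pi_n)+J(Q),\qquad
J(Q)=\sum_{i=1}^n\inf_{R_i}\,\E_Q\,D\big(R_i\vs p(\cdot\mid\theta,X_i)\big).
\end{equation}
The minimum is $\hF=F(\hQ)=\log p(X^n)-\elbo$.

\subsection{Regularity Conditions and the Normal Limit}

Write $\ell(\theta;x)=\log p(x\mid\theta)$, $\ell_n(\theta)=\sum_i\ell(\theta;X_i)$ and $\ell_S(\theta,x;s)=\log p(s\mid\theta,x)$. An expectation without a subscript refers to $X\sim\PP_0$ and $S\mid X\sim p(\cdot\mid\theta^*,X)$. The following assumptions hold for some $L>0$.

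\begin{assumption}[Prior]\label{a1}
The density $\pi$ is positive and continuously differentiable near $\theta^*$, and $|\log\pi(\theta)-\log\pi(\theta^*)|\le C(1+\|\theta-\theta^*\|^L)$ on $\Theta$.
\end{assumption}

\begin{assumption}[Marginal likelihood]\label{a2}
\textup{(a)} The function $\ell$ is $C^3$ in $\theta$, with third derivatives bounded by $Z(x)(1+\|\theta-\theta^*\|^L)$. The variables $Z(X)$, $\nabla\ell(\theta^*;X)$ and $\nabla^2\ell(\theta^*;X)$ have finite second moments.

\textup{(b)} The matrix $V=-\E\nabla^2\ell(\theta^*;X)$ is positive definite.

\textup{(c)} For each $\epsilon>0$ there are a constant $c_\epsilon>0$ and tests $\psi_n$ with
\[
\E\psi_n\le e^{-nc_\epsilon},\qquad
\sup_{\|\theta-\theta^*\|\ge\epsilon}\E\big[e^{\ell_n(\theta)-\ell_n(\theta^*)}(1-\psi_n)\big]\le e^{-nc_\epsilon}.
\]
\end{assumption}

\begin{assumption}[Latent variable]\label{a3}
For each $x$, the densities $p(\cdot\mid\theta,x)$ have a common support. On it, $\ell_S$ is $C^3$ in $\theta$, with third derivatives bounded by $Z_S(x,s)(1+\|\theta-\theta^*\|^L)$. The gradient $g$ and Hessian $H$ of $\ell_S$ at $\theta^*$ satisfy $\E(\|g\|^4+\|H\|^2+Z_S^2)<\infty$, and the latent Fisher information is $V_s=-\E H=\E[gg^T]$.
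\end{assumption}

These are Assumptions~1--3 of \citet{zy}, with the parts we do not use removed. We have made explicit that the two forms of $V_s$ agree, an identity they use in their Appendix~E.5. It is automatic for a finite latent space. It also follows from their fourth moment condition on a neighborhood of $\theta^*$, when $S$ is drawn from $p(\cdot\mid\theta,X)$ at each $\theta$ (Proposition~\ref{prop}(c)).

From now on we translate the parameter so that $\theta^*=0$. Let $B=[-\delta,\delta]^d$, where $\delta$ is a small constant fixed in Appendix~\ref{app:event}, and let $\mle$ maximize $\ell_n$ over $B$. This is the global maximum likelihood estimator (MLE) whenever the latter lies in $B$. \citet[Appendix~E.1]{zy} take consistency of the MLE as given, and Proposition~\ref{prop}(b) gives conditions that ensure it. Define
\[
S_c=\diag(V+V_s),\qquad Q^*=N\big(\mle,(nS_c)^{-1}\big),\qquad C^*=\frac12\log\frac{\det S_c}{\det V},
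\]
and $\bic=-2\ell_n(\mle)+d\log n$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Domination and Expansion of the Profile Divergence}

The first lemma involves no statistical assumption.

\begin{lemma}[Domination]\label{lem:dom}
Let $P$ be a probability measure on a product of two standard Borel spaces, with first marginal $P_1$, and let $R$ be a probability measure on the second space. If $Q_1$ minimizes $D(\cdot\otimes R\vs P)$ and the minimum $F_0$ is finite, then $Q_1\le e^{F_0}P_1$.
\end{lemma}

Hence each $\hQ_j$ is at most $e^{\hF}$ times the $j$th marginal of $\Pi_n$. The lemma is a direct consequence of the familiar coordinate ascent equation \citep[Chapter~10]{bishop}. Its closest antecedent in this problem is Lemma~2 of \citet{hy}, whose proof optimizes the weight of one tail event; here the whole factor is optimized. For log-concave targets, \citet[Lemma~6.1]{sheng} give a related density bound.

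For the remaining lemmas we impose Assumptions~\ref{a1}--\ref{a3} and put
\[
t=K/\sqrt n,\qquad \omega(r)=r^3+r^{L+3},
\]
so that the target error $K^3/\sqrt n$ equals $nt^3$. We assume $n^{-1/2}\le t\le t_0$ for a small constant $t_0$. The lemmas hold on an event $\cE_t$ of probability at least $1-CK^{-2}$, defined in Appendix~\ref{app:event}. The next one is the classical Laplace approximation. Let $\phi_n$ be the density of $N(\mle,(nV)^{-1})$ and let
\[
W_n=\pi(0)\,e^{\ell_n(\mle)}\,(2\pi/n)^{d/2}(\det V)^{-1/2}.
\]

\begin{lemma}[Posterior]\label{lem:laplace}
On $\cE_t$ we have $\|\mle\|\le Ct$, and
\begin{enumerate}
\item[\textup{(i)}] $|\log p(X^n)-\log W_n|\le Ct$;
\item[\textup{(ii)}] $|\log\{\pi_n(\theta)/\phi_n(\theta)\}|\le Cn\{t^3+\omega(\|\theta\|)\}$ for all $\theta\in\Theta$;
\item[\textup{(iii)}] $\pi_n(\theta)\le Cn^{d/2}e^{-cn\|\theta-\mle\|^2}$ for $\theta\in B$, and $\Pi_n(B^c)\le Ce^{-cn}$.
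\end{enumerate}
\end{lemma}

\begin{lemma}[Latent variables]\label{lem:latent}
For each $A>0$ there is a constant $C_A$ such that, on $\cE_t$, every probability measure $Q$ on $\Theta$ with $\E_Q\,\omega(\|\theta\|)\le At^3$ satisfies
\[
\Big|J(Q)-\frac n2\tr(V_s\Sigma_Q)\Big|\le C_A\,nt^3 .
\]
\end{lemma}

\begin{lemma}[Two-sided comparison]\label{lem:sandwich}
Let $0<\lambda\le1\le\Lambda$ satisfy $\lambda S_c\preceq V\preceq\Lambda S_c$. On $\cE_t$, every product probability measure $Q$ carried by $\Theta$ with $\E_Q\,\omega(\|\theta\|)\le At^3$ satisfies
\[
\lambda D(Q\vs Q^*)-C_A\,nt^3\ \le\ F(Q)-C^*\ \le\ \Lambda D(Q\vs Q^*)+C_A\,nt^3 .
\]
\end{lemma}

The profile divergence and the leading term in Lemma~\ref{lem:latent} are due to \citet{hy}, who work with sub-Gaussian $Q$ and an error containing logarithms. The algebra behind Lemma~\ref{lem:sandwich} is that of their Lemma~5, applied after the latent term has been added.

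\subsection{Distributional Convergence and Approximation of the Evidence}

\begin{theorem}\label{thm:bvm}
Let Assumptions~\ref{a1}--\ref{a3} hold and fix $K_0>0$. There are constants $c,C$ such that, for all $n$ and all $1\le K\le K_0\sqrt n$, the following hold with probability at least $1-CK^{-2}$.
\begin{enumerate}
\item[\textup{(a)}] If the posterior satisfies
\begin{equation}\label{eq:M}
\E_{\Pi_n}\|\theta-\theta^*\|^{L+4}\le n, \tag{M}
\end{equation}
then $D(\hQ\vs Q^*)\le CK^3/\sqrt n$.
\item[\textup{(b)}] Whether or not \eqref{eq:M} holds, $\hQ(B^c)\le Ce^{-cn}$ and $D\big(\hQ(\cdot\mid B)\vs Q^*\big)\le CK^3/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:elbo}
On the same event, and without condition \eqref{eq:M},
\[
\big|\elbo-\log p(X^n)+C^*\big|\le\frac{CK^3}{\sqrt n},\qquad
\Big|-\frac12\bic-\log p(X^n)+C^*_{\bic}\Big|\le\frac{CK}{\sqrt n},
\]
where $C^*_{\bic}=-\frac12\log\det V+\frac d2\log(2\pi)+\log\pi(\theta^*)$.
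\end{theorem}

The corresponding bounds in \citet{zy} are all $CK^3(\log n)^3/\sqrt n$, with the same probability and range of $K$. Their proof uses the property that $\Pi_n(\|\theta-\theta^*\|\ge C\epsilon)\le e^{-cn\epsilon^2}$ for all $\epsilon\ge CK\log n/\sqrt n$. This makes the moment in \eqref{eq:M} at most $C(\log n)^{L+4}$, so it implies \eqref{eq:M} for large $n$. For bounded $n$ the theorems are vacuous once $C$ is large. Thus Theorem~\ref{thm:bvm}(a) covers every case in which that property holds. The next result gives direct sufficient conditions.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a3}, statements \textup{(a)} and \textup{(b)} hold with probability at least $1-C/n$.
\begin{enumerate}
\item[\textup{(a)}] If the prior has a finite moment of order $L+4$, then \eqref{eq:M} holds.
\item[\textup{(b)}] If $\Theta$ is bounded, or more generally if one can take $c_\epsilon\ge c\epsilon^2$ for all large $\epsilon$, then \eqref{eq:M} holds and $\mle$ is the unique global MLE.
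\end{enumerate}
Moreover:
\begin{enumerate}
\item[\textup{(c)}] The identity $-\E H=\E[gg^T]$ follows from the rest of Assumption~\ref{a3} if the latent space is finite. It also follows if $\nabla\ell_S(\theta,X;S)$ and $\nabla^2\ell_S(\theta,X;S)$ have bounded fourth moments for $\theta$ near $\theta^*$, under $X\sim\PP_0$ and $S\mid X\sim p(\cdot\mid\theta,X)$.
\end{enumerate}
\end{proposition}

Since $1/n\le K_0^2K^{-2}$, these exceptional probabilities can be absorbed into that of Theorem~\ref{thm:bvm}.

\begin{remark}[A tail condition is necessary]\label{rem:counter}
Take $\PP_\theta=N(\tanh\theta,1)$ for $\theta\in\R$, with true distribution $N(0,1)$, a standard Cauchy prior and no latent variable. The first three derivatives of $\ell$ are bounded by $C(1+|x|)$, and $V=1$. With $\tau=\tanh\epsilon$, both errors of the test $\mathbf 1\{|\bar X|>\tau/2\}$ are at most $e^{-n\tau^2/8}$. So all the assumptions printed in \citet{zy} hold. For any sample, the likelihood lies between two positive constants, and hence $\Pi_n$ has Cauchy tails. Since $d=1$, we have $\hQ=\Pi_n$, whose divergence from every normal distribution is infinite.
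\end{remark}

\begin{remark}[Block MF]
Suppose $Q$ is only required to factorize over given blocks of coordinates. Then the results hold with $S_c$ equal to the block diagonal part of $V+V_s$. The only change in the proof is that Lemma~\ref{lem:dom} is applied to each block.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The MF solution needs no concentration theory of its own in regular parametric models. A Gaussian trial measure bounds the ELBO gap, that bound transfers posterior moments to the MF solution, and a quadratic identity then gives its normal limit. Lemma~\ref{lem:dom} uses only coordinatewise optimality, so it also applies to any fixed point of coordinate ascent, with that point's own gap in the exponent. It may therefore be useful for local optima, and for singular models where the gap can be bounded but the posterior is not asymptotically normal.

\appendix

\section{Proofs of Main Results}\label{app:main}

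Since $t\ge n^{-1/2}$, we have $nt^2\ge1$, and any term $n^ke^{-cn}$ with $k$ fixed is $O(t^3)$. We use both facts freely. We also decrease $t_0$ finitely many times. This keeps earlier constants valid and makes $n\ge t_0^{-2}$ as large as needed.

\subsection{Proof of Lemma~\ref{lem:dom}}

Let $k(y)=D(R\vs P(\cdot\mid y))\in[0,\infty]$ and $z=\int e^{-k}\,\dd P_1$. By the chain rule,
\[
D(Q\otimes R\vs P)=D(Q\vs P_1)+\int k\,\dd Q=D\big(Q\vs z^{-1}e^{-k}P_1\big)-\log z ,
\]
where $z>0$ because the middle expression is finite at $Q_1$. Hence $F_0=-\log z$ and $Q_1=e^{F_0-k}P_1\le e^{F_0}P_1$. \qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Let $m=\mu_Q-\mle$. The density $q^*$ of $Q^*$ satisfies
\[
\log\{q^*(\theta)/\phi_n(\theta)\}=C^*+\frac n2(\theta-\mle)^T(V-S_c)(\theta-\mle).
\]
Combining this with \eqref{eq:F}, Lemma~\ref{lem:laplace}(ii) and Lemma~\ref{lem:latent} gives
\[
F(Q)-C^*=D(Q\vs Q^*)+\frac n2m^T(V-S_c)m+\frac n2\tr\{(V+V_s-S_c)\Sigma_Q\}+O(nt^3).
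\]
The trace vanishes, because $\Sigma_Q$ is diagonal and $V+V_s-S_c$ has zero diagonal. Moreover,
\[
D(Q\vs Q^*)=D\big(Q\vs N(\mu_Q,(nS_c)^{-1})\big)+\frac n2m^TS_cm\ \ge\ \frac n2m^TS_cm .
\]
So $\frac n2m^T(V-S_c)m$ lies between $(\lambda-1)D(Q\vs Q^*)$ and $(\Lambda-1)D(Q\vs Q^*)$. \qed

\subsection{Proof of Theorems~\ref{thm:bvm} and~\ref{thm:elbo}}

We may assume $K\le t_0\sqrt n$. Indeed, if $t_0\sqrt n\ge1$, the claims for $K=t_0\sqrt n$ imply those for $t_0\sqrt n<K\le K_0\sqrt n$ after enlarging $C$. If $t_0\sqrt n<1$, they are vacuous for $C\ge(K_0/t_0)^2$. We work on $\cE_t$. The statement about BIC is Lemma~\ref{lem:laplace}(i).

\smallskip
\noindent{\bf Step 1: a trial measure.}
Since $B$ is a cube, $Q^\circ=Q^*(\cdot\mid B)$ is a product measure. As $\|\mle\|\le Ct\le\delta/2$, it satisfies $D(Q^\circ\vs Q^*)=-\log Q^*(B)\le Ce^{-cn}$ and $\E_{Q^\circ}\omega(\|\theta\|)\le Ct^3$. The upper bound in Lemma~\ref{lem:sandwich} gives
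\begin{equation}\label{eq:upper}
\hF\le F(Q^\circ)\le C^*+Cnt^3\le C^*+nt^2 .
\end{equation}

\smallskip
\noindent{\bf Step 2: moments of $\hQ$.}
For nondecreasing $h\ge0$ we have $h(\|\theta\|)=\max_jh(|\theta_j|)$. So Lemma~\ref{lem:dom} and \eqref{eq:upper} yield
\begin{equation}\label{eq:transfer}
\E_{\hQ}\,h(\|\theta\|)\le\sum_{j=1}^d\E_{\hQ}\,h(|\theta_j|)\le Ce^{nt^2}\,\E_{\Pi_n}h(\|\theta\|).
\end{equation}
Taking $h=\mathbf 1_{(\delta,\infty)}$ and using Lemma~\ref{lem:laplace}(iii) shows that $\hQ(B^c)\le Ce^{-cn}$ for small $t_0$.

With $c$ as in Lemma~\ref{lem:laplace}(iii), choose a constant $b$ such that $\|\theta\|>bt$ implies $c\|\theta-\mle\|^2\ge2t^2$. Then
\[
e^{nt^2}\,\E_{\Pi_n}\big[\omega(\|\theta\|);\ bt<\|\theta\|\le\delta\big]
\le Cn^{d/2}\int\|\theta\|^3e^{-cn\|\theta-\mle\|^2/2}\,\dd\theta\le Ct^3 .
\]
For $\rho\in\{\delta,\infty\}$, apply \eqref{eq:transfer} with $h(r)=\omega(r\wedge\rho)\mathbf 1\{r>bt\}$. Since $\omega(bt)\le Ct^3$, we obtain
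\begin{equation}\label{eq:moment}
\E_{\hQ}\,\omega(\|\theta\|\wedge\rho)\le Ct^3+Ce^{nt^2}\,\E_{\Pi_n}\big[\omega(\|\theta\|\wedge\rho);\,B^c\big].
\end{equation}
If $\rho=\delta$, the last expectation is at most $Ce^{-cn}$. If $\rho=\infty$ and \eqref{eq:M} holds, H\"older's inequality bounds it by $Cn\,\Pi_n(B^c)^{1/(L+4)}\le Ce^{-cn}$. In both cases the right side of \eqref{eq:moment} is $O(t^3)$ for small $t_0$.

\smallskip
\noindent{\bf Step 3: conclusion.}
Under \eqref{eq:M}, Lemma~\ref{lem:sandwich} therefore applies to $\hQ$. With \eqref{eq:upper} it gives
\begin{equation}\label{eq:final}
0\le\lambda D(\hQ\vs Q^*)\le\hF-C^*+Cnt^3\le C'nt^3 .
\end{equation}
This proves Theorem~\ref{thm:bvm}(a) and also $|\hF-C^*|\le Cnt^3$, which is the ELBO expansion.

Without \eqref{eq:M}, the case $\rho=\delta$ shows that Lemma~\ref{lem:sandwich} applies to the product measure $\widetilde Q=\hQ(\cdot\mid B)$. Put $a=\hQ(B)$. Split the integral defining $D(\hQ\otimes\widehat R\vs P_n)$ over $B$ and $B^c$, and drop the nonnegative divergence of the law conditioned on $B^c$. This gives
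\[
\hF\ge aF(\widetilde Q)+a\log a+(1-a)\log(1-a).
\]
Since $1-a\le Ce^{-cn}$ and $\hF\le Cn$, it follows that $F(\widetilde Q)\le\hF+Ce^{-cn}$. So \eqref{eq:final} holds with $D(\widetilde Q\vs Q^*)$ in place of $D(\hQ\vs Q^*)$. This proves Theorem~\ref{thm:bvm}(b) and Theorem~\ref{thm:elbo}. \qed

\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{The Event $\cE_t$}\label{app:event}

Let $\nu_i[\cdot]$ denote integration in $s$ against $p(s\mid0,X_i)$, with $x=X_i$. For $t\le1$ put
\[
M=1+\|g\|+\|H\|^{1/2}+Z_S^{1/2},\qquad Y=M^2\min(1,Mt).
\]
Then $\E Y^2\le\E M^4<\infty$ and $\E Y\le t\,\E M^3$. The i.i.d.\ arrays
\[
\big(\nabla\ell(0;X_i),\ \nabla^2\ell(0;X_i),\ Z(X_i),\ \nu_i[gg^T],\ \nu_i[H],\ \nu_i[Y]\big)
\]
have second moments bounded uniformly in $t$, and mean $(0,-V,\E Z,V_s,-V_s,\E Y)$. The first entry is zero because $\E[\ell(\theta;X)-\ell(0;X)]=\theta^T\E\nabla\ell(0;X)+O(\|\theta\|^2)$ is nonpositive near $0$. By Chebyshev's inequality, the average of the arrays is within $t$ of its mean, except with probability $C/(nt^2)=CK^{-2}$. In that case
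\begin{equation}\label{eq:hess}
\|\nabla\ell_n(0)\|\le nt,\qquad
\|\nabla^2\ell_n(\theta)+nV\|\le Cn\,u(\theta)\quad\text{on }\Theta,
\end{equation}
where $u(\theta)=t+\|\theta\|+\|\theta\|^{L+1}$. Fix $\delta,t_0\le1$ so small that $B\subseteq\Theta$ and \eqref{eq:hess} implies $\nabla^2\ell_n\preceq-nV/2$ on $B$.

Outside $B$ we use the classical testing argument \citep{schwartz,kv}. For a finite measure $\sigma$ on $\Theta$, let $T=\int_{\|\theta\|\ge\epsilon}e^{\ell_n(\theta)-\ell_n(0)}\,\sigma(\dd\theta)$. Taking expectations in $\mathbf 1\{T>y\}\le\psi_n+(1-\psi_n)T/y$ gives
\begin{equation}\label{eq:test}
\PP_0^n\big(T>\sigma(\Theta)\,e^{-nc_\epsilon/2}\big)\le2e^{-nc_\epsilon/2}.
\end{equation}
Let $\cE_t$ be the event that the average above is within $t$ of its mean and that
\begin{equation}\label{eq:far}
\int_{\Theta\setminus B}e^{\ell_n(\theta)-\ell_n(0)}\pi(\theta)\,\dd\theta\le e^{-nc_\delta/2}.
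\end{equation}
Since $K^2\le n$, its probability is at least $1-CK^{-2}$.

\subsection{Proof of Lemma~\ref{lem:laplace}}

By strong concavity on $B$, the maximizer $\mle$ is unique and
\[
0\le\ell_n(\mle)-\ell_n(0)\le Cnt\|\mle\|-cn\|\mle\|^2 .
\]
Hence $\|\mle\|\le Ct\le\delta/2$ for small $t_0$, and $\nabla\ell_n(\mle)=0$. Let $f=\pi e^{\ell_n}/W_n$. Assumption~\ref{a1} implies $|\log\{\pi(\theta)/\pi(0)\}|\le Cu(\theta)$. Taylor's formula at $\mle$ and \eqref{eq:hess} then give
\begin{equation}\label{eq:ratio}
\big|\log\{f(\theta)/\phi_n(\theta)\}\big|\le C\big(1+n\|\theta-\mle\|^2\big)\,u(\theta),\qquad\theta\in\Theta .
\end{equation}

On $B$, both $f$ and $\phi_n$ are at most $Cn^{d/2}e^{-cn\|\theta-\mle\|^2}$, again by strong concavity, and $u(\theta)\le C(t+\|\theta-\mle\|)$. Since $|f-\phi_n|\le\max(f,\phi_n)\,|\log(f/\phi_n)|$, a Gaussian integral gives $\int_B|f-\phi_n|\le Ct$. Outside $B$ both functions have integral at most $Ce^{-cn}$. For $f$ this follows from \eqref{eq:far} and $\ell_n(\mle)\ge\ell_n(0)$.

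Thus $p(X^n)/W_n=\int_\Theta f=1+O(t)$. As $\pi_n=f/\int_\Theta f$, this proves (i) and (iii) for small $t_0$. Part (ii) follows from (i) and \eqref{eq:ratio}, whose right side is at most $Cn(t^2+\|\theta\|^2)u(\theta)\le Cn\{t^3+\omega(\|\theta\|)\}$. \qed

\subsection{Proof of Lemma~\ref{lem:latent}}

Constants in this proof may depend on $A$. Note that $\E_Q\|\theta\|^k\le Ct^k$ for $k=1,2,3$. Fix $i$, abbreviate $\nu=\nu_i$ and $\mu=\mu_Q$, and let
\[
w=\ell_S(\theta,X_i;s)-\ell_S(0,X_i;s),\qquad \bar w=\E_Q\,w .
\]
Taylor's formula gives
\begin{equation}\label{eq:w}
\begin{aligned}
w&=\theta^Tg+\tfrac12\theta^TH\theta+O\big(M^2\omega(\|\theta\|)\big),\\
\bar w&=\mu^Tg+\tfrac12\E_Q[\theta^TH\theta]+O(M^2t^3)=\mu^Tg+O(M^2t^2).
\end{aligned}
\end{equation}
For every $\theta$ we have $\nu[e^w]=1$ and hence $\nu[w]\le0$. Letting $\theta\to0$ shows that $\nu[g]=0$.

\smallskip
\noindent{\bf Step 1: removing the logarithm.}
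We have $\E_QD(R_i\vs p(\cdot\mid\theta,X_i))=\int\log\{\dd R_i/(e^{\bar w}\dd\nu)\}\,\dd R_i$, which is smallest at $R_i\propto e^{\bar w}\nu$. So the $i$th term of $J(Q)$ is $J_i=-\log\nu[e^{\bar w}]$. Jensen's inequality, used under $Q$ and under $\nu$, gives $0\le J_i\le-\nu[\bar w]\le Ct^2\nu[M^2]$. On $[0,\infty)$ the function $\chi(y)=e^{-y}-1+y$ is convex, increasing and at most $\min(y,y^2)$. Therefore
\begin{equation}\label{eq:log}
0\le J_i-\big(1-\nu[e^{\bar w}]\big)=\chi(J_i)\le\nu\big[\chi(Ct^2M^2)\big]\le Ct^2\nu[Y].
\end{equation}

\smallskip
\noindent{\bf Step 2: a scalar inequality.}
Let $\beta(y,z)=e^y-e^z-e^z(y-z)$, which equals $\frac12e^\xi(y-z)^2$ for some $\xi$ between $y$ and $z$. Put $\eta=M(t+\|\theta\|)$. We claim that, for all $\theta\in\Theta$,
\begin{equation}\label{eq:beta}
\min\{\beta(w,\bar w),\,\beta(\bar w,w)\}\ \ge\ \tfrac12\{(\theta-\mu)^Tg\}^2-C\min(\eta^2,\eta^3).
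\end{equation}
If $\eta>1$, this holds because $\beta\ge0$ and $(\theta-\mu)^Tg=O(\eta)$. If $\eta\le1$, then $\|\theta\|\le1$, and \eqref{eq:w} gives $w-\bar w=(\theta-\mu)^Tg+O(\eta^2)$ and $\xi=O(\eta)$. This proves the claim. The error term satisfies $\min(\eta^2,\eta^3)\le(1+\|\theta\|/t)^3\,t^2Y$.

\smallskip
\noindent{\bf Step 3: the two bounds.}
Integrating \eqref{eq:beta} under $Q$ and $\nu$ gives
\[
1-\nu[e^{\bar w}]=\nu\big[\E_Q\,\beta(w,\bar w)\big]\ \ge\ \tfrac12\tr\big(\nu[gg^T]\,\Sigma_Q\big)-Ct^2\nu[Y].
\]
Now use \eqref{eq:beta} at $\theta=0$, where $w=0$, together with \eqref{eq:w} and $M^2t\le Y$:
\[
1-\nu[e^{\bar w}]=-\nu[\bar w]-\nu[\beta(\bar w,0)]\ \le\ -\tfrac12\E_Q\big[\theta^T\nu[H]\,\theta\big]-\tfrac12\mu^T\nu[gg^T]\,\mu+Ct^2\nu[Y].
\]
On $\cE_t$, the averages over $i$ of $\nu_i[gg^T]$ and $-\nu_i[H]$ are $V_s+O(t)$, and that of $\nu_i[Y]$ is $O(t)$. Summed over $i$, both bounds therefore equal $\frac n2\tr(V_s\Sigma_Q)+O(nt^3)$. By \eqref{eq:log}, so does $J(Q)$. \qed

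\section{Proof of Proposition~\ref{prop}}\label{app:cond}

For (a) and (b) we may take $n$ large and work on $\cE_{t_0}$, which has probability at least $1-C/n$. There $p(X^n)\ge cn^{-d/2}e^{\ell_n(0)}$ by Lemma~\ref{lem:laplace}(i). So \eqref{eq:M} follows once
\begin{equation}\label{eq:weighted}
\int_{\Theta\setminus B}\|\theta\|^{L+4}e^{\ell_n(\theta)-\ell_n(0)}\pi(\theta)\,\dd\theta\le Ce^{-cn}.
\end{equation}

\noindent(a) Apply \eqref{eq:test} with $\epsilon=\delta$ and $\sigma(\dd\theta)=\|\theta\|^{L+4}\pi(\theta)\,\dd\theta$.

\smallskip
\noindent(b) For bounded $\Theta$, take $\psi_n=0$ when $\epsilon$ is large. In either case, using the test for $\delta/2$ at intermediate $\epsilon$, we may assume $c_\epsilon\ge c\epsilon^2$ for all $\epsilon\ge\delta/2$. Let $G_k=\{\theta\in\Theta:k\delta/2\le\|\theta\|\le(k+1)\delta\}$. By \eqref{eq:test} with Lebesgue measure on $G_k$ and a union bound, with probability at least $1-Ce^{-cn}$,
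\[
\int_{G_k}e^{\ell_n(\theta)-\ell_n(0)}\,\dd\theta\le Ck^de^{-cnk^2}\qquad\text{for all }k\ge1 .
\]
Let $\theta\in\Theta$ satisfy $k\delta<\|\theta\|\le(k+1)\delta$, and put $\alpha=1/(4nk^{L+3})$. The cube $(1-\alpha)\theta+\alpha B$ lies in $G_k$ and within distance $C\alpha k$ of $\theta$. By \eqref{eq:hess}, $\|\nabla\ell_n\|\le Cnk^{L+2}$ at points of $\Theta$ of norm at most $(k+1)\delta$. So $\ell_n\ge\ell_n(\theta)-C$ on the cube, and
\[
e^{\ell_n(\theta)-\ell_n(0)}\le C\alpha^{-d}k^de^{-cnk^2}\le e^{-c'n\|\theta\|^2}
\]
for large $n$, uniformly over $\Theta\setminus B$. This gives \eqref{eq:weighted} and shows that $\mle$ is the unique global maximizer.

\smallskip
\noindent(c) Let $f_\theta=\nabla^2\ell_S+\nabla\ell_S\nabla\ell_S^T$, evaluated at $\theta$, so that $\nabla^2p(s\mid\theta,x)=f_\theta\,p(s\mid\theta,x)$. We must show that $N(\theta)=\E\int f_\theta\,p(s\mid\theta,X)\,\dd s$ vanishes at $0$. For a finite latent space, differentiate $\sum_sp(s\mid\theta,x)=1$ twice.

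In the second case $f_\theta$ has bounded second moments near $0$. For smooth $\zeta$ supported near $0$, Fubini's theorem and integration by parts give
\[
\int\zeta N\,\dd\theta=\E\iint\nabla^2\zeta(\theta)\,p(s\mid\theta,X)\,\dd s\,\dd\theta=\int\nabla^2\zeta\,\dd\theta=0 .
\]
So it suffices to show that $N$ is continuous near $0$. Clipping the entries of $f_\theta$ to $[-y,y]$ changes $N$ by at most $C/y$, uniformly in $\theta$. The clipped expectation is continuous in $\theta$, by Scheff\'e's lemma and bounded convergence. Hence $N$ is continuous and $N(0)=0$. \qed

\end{document}
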